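# Minimax Theory of Knowledge Distillation in Heterogeneous P2P Learning Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Peers with different architectures cannot average their weights, but they can exchange predictions on public unlabelled data. The existing guarantee for gossip knowledge distillation (KD) stops at a floor $\mathcal O(B_f^2)+\mathcal O(\zeta_f^2)$, where $B_f$ measures limited capacity and $\zeta_f$ measures data heterogeneity. We determine what the best prediction-only protocol can achieve. Suppose that each of $N$ peers holds $n$ labelled examples and an arbitrary family of $d$-bit models, and wants the best member of its own family for the pooled task. Given a large enough reference set, the minimax average excess risk is, up to constant factors,

$$
\frac d{nN}+\min\Big\{B_f^{3/2}\Big(\frac d{nN}\Big)^{1/4},\ B_f\sqrt{\frac dn}\Big\}+B_f\,\zeta_f .
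$$

The unavoidable floor is therefore a product, which vanishes when either factor does. Limited capacity instead costs samples: $\Theta(d/\varepsilon^4)$ when each peer has few, against $\mathcal O(d/\varepsilon^2)$ when raw data are pooled. The upper bound needs no relation between the architectures and holds with one example per peer. For smooth networks, we also give a polynomial-time asynchronous gossip protocol that approaches stationarity with linear speedup in labels and no capacity floor.

## 1 Introduction

A peer joins a learning network to benefit from data that it does not hold. When all peers run one architecture, decentralized SGD provides this benefit (Lian et al. 2017). When architectures differ, the usual substitute is distillation on a shared reference set (Hinton et al. 2015; Li and Wang 2019).

Fang et al. (2026) analyse asynchronous peer-to-peer (P2P) distillation. Under frozen-kernel, alignment and small-gain conditions, they bound disagreement and functional stationarity up to $\mathcal O(B_f^2)+\mathcal O(\zeta_f^2)$. Their bound does not say how much a peer learns, and agreement can work against learning.

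For example, take two peers with unlimited IID data. One can represent every predictor, and the other only the uniform one. With KD weight $\alpha$ and temperature $\tau$, the first peer's loss is minimized by a mixture of the true label distribution and the uniform one, with weight $w=\alpha\tau^2/(1-\alpha+\alpha\tau^2)$ on the latter. The average excess risk is then at least $w^2B_f^2$, while isolated training makes it zero.

We therefore ask whether prediction exchange can give each peer the best model in its own class for the pooled task, and at what cost.

**Contributions.** Theorem 2 gives matching upper and lower bounds over all prediction-only protocols, jointly in $N,n,d,B_f,\zeta_f$ and without logarithmic gaps. The difficulty is that only a model's owner can evaluate it on labelled data, and the owner may have a single example. We overcome this with one *sparse teacher* that makes the average student nearly optimal and whose description length does not depend on $N$ (Theorem 1). Each peer can test a teacher through its own student, so all $nN$ labels serve one selection problem.

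The optimal protocol uses exhaustive search, and exponential communication is necessary in general (Proposition 1). Theorem 3 gives a first-order gossip version for smooth networks, with no kernel or alignment assumption.

### 1.1 Related Work

**Theory of collaborative distillation.** Bistritz et al. (2020) prove stationarity for distillation-regularized local losses, and Fan et al. (2023) study consensus on pseudo-labels. Afonin and Karimireddy (2022) ask whether each agent can train its preferred model on the combined data. They treat two kernel regressors that may evaluate each other's models on private inputs.

The closest statistical result is that of Park et al. (2024). They obtain nearly minimax rates when all parties share one kernel whose space contains the target. Dubey and Huo (2026) study bandwidth limits for distillation into one global model. We know of no earlier minimax rate for peers with different, misspecified classes.

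**Techniques.** The potential argument in Theorem 1 comes from boosting proofs of regularity and multiaccuracy (Trevisan et al. 2009; Hébert-Johnson et al. 2018). Gopalan et al. (2023) use simulated labels to transfer optimality, as we do. Our additions are the random committee, the localization at scale $B_f$, and validation through different students.

The sampling lower bound is related to learning with partially observed attributes (Cesa-Bianchi et al. 2011). Product-form biases are familiar from doubly robust estimation (Robins et al. 1994). The correction in Algorithm 2 resembles gradient matching (Zhao et al. 2021) and meta pseudo-labels (Pham et al. 2021).

## 2 Preliminaries

### 2.1 Important Notations

| Symbol | Description |
|---|---|
| $N,\ n,\ m=nN$ | Peers, examples per peer, examples in total |
| $C,\ d$ | Number of classes, bits per model |
| $\mathcal P_i$ | Peer $i$'s predictors $\{p_{i,\theta}:\theta\in\{0,1\}^d\}$, mapping $\mathcal X$ to the simplex |
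| $\mathcal D_i,\ \mathcal D$ | Peer $i$'s distribution on $\mathcal X\times[C]$, and the average of these |
| $\mu,\ q^\star$ | Input marginal and conditional label distribution of $\mathcal D$ |
| $U,\ \mu_M$ | Reference set of $M$ inputs, and its empirical measure |
| $\mathrm{KL}_\mu,\ \mathrm{KL}_M$ | Pointwise KL divergence averaged over $\mu$ or $\mu_M$ |

We write $\operatorname{avg}_i=N^{-1}\sum_i$. Unmarked norms are Euclidean, and $\|\cdot\|_\mu$ is the norm of $L^2(\mu;\mathbb R^C)$.

### 2.2 Core Assumptions

**(A1) Bounded logits.** All entries of $q^\star$ and of every $p\in\mathcal P_i$ are at least $p_{\min}=1/a$.

**(A2) Capacity.** $B_f^2:=\operatorname{avg}_i\min_{p\in\mathcal P_i}\|p-q^\star\|_\mu^2\le B^2$.

**(A3) Data heterogeneity.** With $r_i=d\mathcal D_i/d\mathcal D$ and $\zeta_i^2=\mathbb E_{\mathcal D}(r_i-1)^2$, we have $\zeta_f^2:=\operatorname{avg}_i\zeta_i^2\le\zeta^2$.

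These correspond to A1, A3 and A6 of Fang et al. In particular, the functional gradient of peer $i$'s risk at $q^\star$ is $-r_i$, so their gradient dispersion at $q^\star$ lies between $\zeta_f^2$ and $a\zeta_f^2$. Assumption A3 permits both label shift and covariate shift.

The families $\mathcal P_i$ are otherwise arbitrary. The symbols $\lesssim,\gtrsim,\asymp$ hide factors depending only on $p_{\min}$. Note that $2\le C\le a$.

## 3 System Architecture

### 3.1 Heterogeneous Peers and Prediction-Only Protocols

The peers lie on a connected graph. Peer $i$ holds a sample $S_i\sim\mathcal D_i^n$, and all peers hold $U\sim\mu^M$. These samples are independent. A peer accesses an input only by running its own models on it, so its *view* is

$$
\big(p_{i,\theta}(u)\big)_{\theta,\ u\in U}\qquad\text{and}\qquad\big((p_{i,\theta}(x))_\theta,\ y\big)_{(x,y)\in S_i}.
$$

A **prediction-only protocol** is any randomized map from the $N$ views to parameters $\hat\theta_1,\dots,\hat\theta_N$. It may depend on $N,n,d,M,B,\zeta$ and $p_{\min}$.

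This definition allows any messages, schedule and amount of computation. It excludes sending raw private inputs and running another peer's architecture on them.

### 3.2 Network Objective

Let $F_i(p)=\mathbb E_{\mathcal D_i}[-\log p(x)_y]$ and $F=\operatorname{avg}_iF_i$. For a tuple $\mathbf p=(p_1,\dots,p_N)$ with $p_i\in\mathcal P_i$, the average excess risk is

$$
\mathcal E(\mathbf p)=\operatorname{avg}_i\Big[F(p_i)-\min_{p\in\mathcal P_i}F(p)\Big].
$$

The minimax risk $\mathcal E^\star$ is the infimum over prediction-only protocols of the supremum of $\mathbb E\,\mathcal E(\hat{\mathbf p})$ over instances satisfying A1–A3.

Let $\pi_i$ minimize $F$ on $\mathcal P_i$, let $\bar p=\operatorname{avg}_ip_i$, and set

$$
K(\mathbf p)=\operatorname{avg}_i\mathrm{KL}_\mu(q^\star\|p_i),\qquad K^\star=K(\boldsymbol\pi),\qquad \Psi(\mathbf p)=\operatorname{avg}_i\|p_i-\bar p\|_\mu^2 .
$$

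Then $\mathcal E=K-K^\star$. We write $\widehat K,\widehat\Psi$ for the same quantities under $\mu_M$, and

$$
\widehat F(\mathbf p)=-\frac1m\sum_i\sum_{(x,y)\in S_i}\log p_i(x)_y .
$$

### 3.3 Teacher Selection

A *teacher* $g$ is a table of soft labels on $U$. Its student at peer $i$ is

$$
s_i(g)=\arg\min_{p\in\mathcal P_i}\mathrm{KL}_M(g\|p),
$$

with ties broken by the order of $\theta$. Write $\mathbf s(g)=(s_i(g))_i$ and $\bar B^2=B^2+d/M$.

> **Algorithm 1: Sparse-teacher selection**
>
> Set $k=\max\{1,\lceil B\sqrt{m/d}\rceil\}$, $\eta=1/(2a^2\sqrt k)$ and $\gamma=\zeta/\bar B$.
>
> 1. Draw a committee $j_0,\dots,j_k$ independently and uniformly from the peers.
> 2. For every sequence of proposals $h_t\in\mathcal P_{j_t}$, form on $U$ the teachers
> $$g_1=h_0,\qquad g_{t+1}=\operatorname{softmax}\big(\log g_t+\eta[\log h_t-\log s_{j_t}(g_t)]\big).$$
> Let $\mathcal T$ contain all resulting $g_t$ with $1\le t\le k$.
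> 3. Every peer distils every $g\in\mathcal T$. It reports the student's predictions on $U$ and its total private loss.
> 4. Choose $\hat g\in\mathcal T$ minimizing $\widehat F(\mathbf s(g))+\gamma\widehat\Psi(\mathbf s(g))$. Peer $i$ outputs $s_i(\hat g)$.

The messages are predictions on $U$ and scalar losses, which can be relayed over any connected graph. Since $g_t$ is determined by $t$ proposals, $|\mathcal T|\le2^{kd+1}$.

### 3.4 Random-Edge Gossip for Smooth Networks

For the first-order version, let $p_{i,\theta}=\operatorname{softmax}(z_i(\cdot\,;\theta))$ with $\theta\in\mathbb R^{d_i}$ and logit Jacobian $J_i$. Each peer owns a separate block of $U$ with at least $NT$ points. It also stores a table $w_i$ of teacher logits on all of $U$, initially zero.

> **Algorithm 2: Asynchronous teacher gossip**
>
> At each of $T$ events, draw a uniform edge $\{i,j\}\in E$.
>
> 1. Each endpoint $l$ sets $g_l=\operatorname{softmax}(w_l)$ and takes $N$ distillation steps
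> $$\theta_l\leftarrow\theta_l-\eta J_l(u)^\top(p_l(u)-g_l(u)),$$
> each on an unused point $u$ of its block.
> 2. At one uniformly chosen step, with current parameter $\tilde\theta_l$ and point $u$, it also draws a fresh $(x,y)\sim\mathcal D_l$ and computes at $\tilde\theta_l$
> $$\Delta_l=J_l(u)^\top(p_l(u)-g_l(u))-J_l(x)^\top(p_l(x)-e_y),\qquad v_l(\cdot)=J_l(\cdot)\Delta_l .$$
> 3. Both endpoints replace their tables by $\frac12(w_i+w_j)+\frac{N\eta}2(v_i+v_j)$.

Private labels enter only through the teacher. It is corrected in the directions where a peer's distillation gradient differs from its supervised gradient.

## 4 Theoretical Analysis

All proofs are in the appendix.

### 4.1 KD Geometry

**Lemma 1 (Softmax geometry).** Let $q,g,p,p'$ be probability vectors, with $g$ positive and all entries of $p,p'$ at least $1/a$. Then

$$
\|q-p\|^2\le\mathrm{KL}(q\|p)\le a\|q-p\|^2,\qquad\|\log p-\log p'\|_\infty\le a\|p-p'\|. \tag{1}
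$$

For $v\in\mathbb R^C$ and $g^+=\operatorname{softmax}(\log g+\eta v)$,

$$
\mathrm{KL}(q\|g^+)\le\mathrm{KL}(q\|g)-\eta\langle q-g,v\rangle+\tfrac12\eta^2\|v\|_\infty^2. \tag{2}
$$

In particular, $K^\star\le aB^2$, and every tuple satisfies

$$
\Psi+\|\bar p-q^\star\|_\mu^2=\operatorname{avg}_i\|p_i-q^\star\|_\mu^2\le K. \tag{3}
$$

### 4.2 One Teacher for All Architectures

**Theorem 1 (Sparse teacher).** Assume A1 and A2. Let $g_1,\dots,g_k\in\mathcal T$ arise from the proposals $h_t=\pi_{j_t}$. Let $\mathbf p^\circ=\mathbf s(g_t)$ for an independent uniform $t\in[k]$. Then

$$
\mathbb E\,\mathcal E(\mathbf p^\circ)\lesssim\frac{B^2}{\sqrt k}+\bar B\sqrt{\frac dM}.
$$

The optimal tuple $\boldsymbol\pi$ takes $Nd$ bits to specify. Theorem 1 shows that about $kd$ bits specify a nearly optimal one. The teacher need not converge to $q^\star$.

### 4.3 Validation under Heterogeneous Data

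**Lemma 2 (Validation bias).** Under A1 and A3, every tuple satisfies

$$
\big|\operatorname{avg}_i[F_i(p_i)-F(p_i)]\big|\le a\zeta\sqrt\Psi,\qquad
\operatorname{avg}_i\mathbb E_{\mathcal D_i}\|p_i-q^\star\|^2\le2K+3\zeta\sqrt\Psi .
$$

Heterogeneity thus biases validation only to the extent that the students disagree. Disagreement is observable on $U$, and good students have $\Psi\lesssim\bar B^2$. This is the source of the product $B\zeta$.

**Lemma 3 (Teacher selection).** Under A1–A3, Algorithm 1 satisfies

$$
\mathbb E\,\mathcal E\lesssim\frac dm+B^{3/2}\Big(\frac dm\Big)^{1/4}+B\zeta+R_M,\qquad R_M:=(B+\zeta)\sqrt{\frac dM}+\frac dM .
$$

**Lemma 4 (Isolated training).** Under A1–A3, if each peer minimizes its own empirical loss, then $\mathbb E\,\mathcal E\lesssim B\sqrt v+v$, where $v=\zeta^2+d/n$.

### 4.4 Minimax Bound

**Theorem 2 (Main result).** Let $p_{\min}\le1/(2C)$, $N\ge2$, $1\le d\le nN$ and $B,\zeta\in[0,1]$. Define

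$$
R=\frac d{nN}+\min\Big\{B^{3/2}\Big(\frac d{nN}\Big)^{1/4},\ B\sqrt{\frac dn}\Big\}+B\zeta .
$$

Then, for every $M\ge1$,

$$
R\ \lesssim\ \mathcal E^\star\ \lesssim\ R+R_M .
$$

In particular, $\mathcal E^\star\asymp R$ if $M\ge(nN)^2$, or if $\zeta=0$ and $M\ge nN$. The lower bound holds even if the protocol knows $\mu$ and all the model families.

For comparison, pooling the raw data achieves $d/m+B\sqrt{d/m}$. This follows from Lemma A1 as in Lemma 4, with $m$ examples and no bias. Theorem 2 has three consequences.

- **Well-specified peers lose nothing.** If $B=0$, the pooled rate $d/m$ is attainable despite different architectures and different data.
- **Limited capacity alone creates no floor.** If $\zeta=0$, the risk tends to zero as $N$ grows, even for $n=1$. For constant $B$ and $n\ll d/\varepsilon^2$, excess risk $\varepsilon$ costs $\Theta(d/\varepsilon^4)$ labels in total.
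- **Together, the two effects create a floor.** Unlimited data and communication cannot remove the term $B\zeta$.

The exponential size of $\mathcal T$ reflects a real obstacle for unstructured families. The next statement adapts the hide-and-seek bounds of Shamir (2014) and Braverman et al. (2016).

**Proposition 1 (Communication).** Let $p_{\min}\le1/(2C)$, let $d$ be large enough, and let $n\le d/4$. Suppose that the peers broadcast at most $2^{d/4}$ bits in total. Each message and output is computed from the peer's own view, earlier messages and shared randomness. Then, for all $N$ and $M$, some instance with $B_f=\zeta_f=0$ has $\mathbb E\,\mathcal E\gtrsim1$.

### 4.5 Linear Speedup by Gossip

Let $\lambda_2$ be the graph's algebraic connectivity. Put $\rho=\lambda_2/(2|E|)$ and $\kappa=N\deg_{\max}/(2|E|)$, so that $\kappa=1$ on regular graphs.

**Theorem 3 (Gossip convergence).** Assume A3 and $\|J_i(x;\theta)\|_{\rm op}\le G$. Assume that each map $\theta\mapsto F(p_{i,\theta})$ has an $L_F$-Lipschitz gradient, and let $\Delta_F$ be the average initial suboptimality of these maps. Then Algorithm 2, with active edges $e_t$, satisfies

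$$
\begin{aligned}
\frac1{2T}\sum_{t=1}^T\mathbb E\sum_{l\in e_t}\big\|\nabla_\theta F(p_{l,\tilde\theta_l^t})\big\|^2\le{}&\frac{\Delta_F+\log C}{\eta T}+(2L_FG^2+16G^4)\eta\\
&+\frac{144\kappa^2G^6\eta^2}{\rho^2}+6\kappa G^2\zeta^2 .
\end{aligned}
$$

The bound concerns each peer's unregularized pooled risk. It does not contain $B_f$, and the kernels may change freely during training.

For IID data and $\eta=T^{-1/2}$, the leading term is $\mathcal O(T^{-1/2})$ with $2T$ labels in the whole network. The corresponding bound for isolated SGD is $\mathcal O(\sqrt{N/T})$. The price is $N$ unlabelled steps per label.

## 5 Conclusion

Prediction exchange can bring the average peer to the best model in its own class. Theorem 2 identifies the worst-case cost as a fourth-root sampling term and a floor $B_f\zeta_f$. The peers achieve this by sharing one teacher while their own predictions remain free to differ.

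**Limitations and Future Work.** The guarantees average over peers, so they leave at most a fraction $\delta$ of peers with excess risk above $\mathcal E/\delta$. The reference inputs follow the pooled marginal, Algorithm 1 knows $B$ and $\zeta$, and no formal privacy guarantee is claimed. Algorithm 2 guarantees only stationarity and retains a $\zeta^2$ term. We have not tested it experimentally. An efficient method with the product floor for structured families remains open.

# Appendix

## A Upper Bound Proof

**Lemma A1 (Uniform relative deviation).** For each $\omega$ in a finite set $\Omega$, let $W_{\omega,1},\dots,W_{\omega,s}$ be independent. Suppose that $\lambda>0$ and $|\lambda W_{\omega,l}|\le1$. There is a random variable $\xi\ge0$ with $\mathbb E\xi\le\log(3|\Omega|)/(\lambda s)$ such that, for all $\omega$,

$$
\Big|\frac1s\sum_l(W_{\omega,l}-\mathbb EW_{\omega,l})\Big|\le\frac\lambda s\sum_l\mathbb EW_{\omega,l}^2+\xi .
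$$

*Proof.* This is the usual Bernstein argument. Since $e^u\le1+u+u^2$ on $[-1,1]$,

$$
\mathbb E\exp\Big(\pm\lambda\sum_l(W_{\omega,l}-\mathbb EW_{\omega,l})-\lambda^2\sum_l\mathbb EW_{\omega,l}^2\Big)\le1 .
$$

The smallest admissible $\xi\ge0$ therefore has $\mathbb Ee^{\lambda s\xi}\le2|\Omega|+1$. Apply Jensen's inequality. ∎

### Proof of Lemma 1

Pinsker's inequality gives $\mathrm{KL}(q\|p)\ge\frac12\|q-p\|_1^2$. This is at least $\|q-p\|^2$ because $q-p$ sums to zero. Also $\mathrm{KL}(q\|p)\le\sum_c(q_c-p_c)^2/p_c$, and the logarithm is $a$-Lipschitz on $[1/a,1]$. This proves (1).

For (2), the change in divergence equals $-\eta\langle q,v\rangle+\log\sum_cg_ce^{\eta v_c}$. Hoeffding's lemma bounds the last term by $\eta\langle g,v\rangle+\eta^2\|v\|_\infty^2/2$. ∎

### Proof of Theorem 1

Condition on $U$, and put

$$
\beta_j=\mathrm{KL}_M(q^\star\|\pi_j),\qquad e_j(g)=\mathrm{KL}_M(q^\star\|s_j(g))-\beta_j,\qquad\Phi_t=\mathrm{KL}_M(q^\star\|g_t).
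$$

Fix a step, with $j=j_t$, $g=g_t$ and $v=\log\pi_j-\log s_j(g)$. Then $\langle q^\star,v\rangle_{\mu_M}=e_j(g)$. Optimality of the student gives

$$
\langle g,v\rangle_{\mu_M}=\mathrm{KL}_M(g\|s_j(g))-\mathrm{KL}_M(g\|\pi_j)\le0 .
$$

By (1),

$$
\mathbb E_{\mu_M}\|v\|_\infty^2\le2a^2\big(\|\pi_j-q^\star\|_{\mu_M}^2+\|s_j(g)-q^\star\|_{\mu_M}^2\big)\le2a^2(2\beta_j+e_j(g)).
$$

Integrating (2) now yields

$$
\Phi_{t+1}\le\Phi_t-\eta(1-\eta a^2)\,e_{j_t}(g_t)+2\eta^2a^2\beta_{j_t}.
$$

The index $j_t$ is independent of $g_t$, and $\mathbb E\Phi_1=\widehat K(\boldsymbol\pi)$. Sum over $t\le k$ and use $\Phi_{k+1}\ge0$ and $1-\eta a^2\ge\frac12$. This gives

$$
\mathbb E[\widehat K(\mathbf p^\circ)\mid U]-\widehat K(\boldsymbol\pi)\le\Big(\frac2{k\eta}+4\eta a^2\Big)\widehat K(\boldsymbol\pi)\le\frac{5a^2}{\sqrt k}\widehat K(\boldsymbol\pi).
$$

To pass to $\mu$, set $\delta=\sqrt{d/M}/(2\bar B)\le\frac12$. Apply Lemma A1 to each $\mathcal P_i$, with $W=\mathrm{KL}(q^\star(u)\|p(u))\in[0,a]$ and $\lambda=\delta/a$. Averaging over $i$ gives $(1-\delta)K\le\widehat K+\xi$ for all tuples, where $\mathbb E\xi\lesssim d/(\delta M)$.

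Since $\mathbb E\widehat K(\boldsymbol\pi)=K^\star\le aB^2$, we obtain

$$
\mathbb E\,\mathcal E(\mathbf p^\circ)\lesssim(k^{-1/2}+\delta)B^2+\frac d{\delta M}\lesssim\frac{B^2}{\sqrt k}+\bar B\sqrt{\frac dM}.\qquad∎
$$

### Proof of Lemma 2

Because $\operatorname{avg}_i(r_i-1)=0$, we may subtract the common loss $-\log\bar p(x)_y$ from every peer's loss:

$$
\operatorname{avg}_i[F_i(p_i)-F(p_i)]=\operatorname{avg}_i\mathbb E_{\mathcal D}\Big[(r_i-1)\log\frac{\bar p(x)_y}{p_i(x)_y}\Big].
$$

Cauchy–Schwarz and (1) give the first claim.

For the second, use $\|p_i-q^\star\|^2\le2\|\bar p-q^\star\|^2+2\|p_i-\bar p\|^2$. The first term averages to $2\|\bar p-q^\star\|_\mu^2$. Since $\|p_i-\bar p\|^2\le2$, Cauchy–Schwarz gives

$$
\operatorname{avg}_i\mathbb E_{\mathcal D_i}\|p_i-\bar p\|^2\le\Psi+\zeta\sqrt{2\Psi}.
$$

Conclude with (3). ∎

### Proof of Lemma 3

Let $\delta=1/(2\sqrt k)$. The candidates $\mathbf s(g)$, $g\in\mathcal T$, depend only on $U$ and the committee. Condition on these, and apply Lemma A1 to the $m$ private examples with

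$$
W=\log\frac{q^\star(x)_y}{p_i(x)_y}\quad\text{for }(x,y)\in S_i,\qquad\lambda=\frac\delta{2a^2}.
$$

Here $|W|\le\log a$. By Lemma 2 and (1), the average mean is within $a\zeta\sqrt\Psi$ of $K$, and the average second moment is at most $a^2(2K+3\zeta\sqrt\Psi)$.

Let $\widehat F^\star$ be the empirical loss of $q^\star$. All candidates then satisfy

$$
|\widehat F-\widehat F^\star-K|\le\delta K+2a\zeta\sqrt\Psi+\xi_1,\qquad\mathbb E\xi_1\lesssim\frac{kd}{\delta m}. \tag{4}
$$

Next, write $\Psi=\frac1{2N^2}\sum_{i,j}\|p_i-p_j\|_\mu^2$. Apply Lemma A1 on $U$ to each $\mathcal P_i\times\mathcal P_j$, with $W=\|p(u)-p'(u)\|^2\le2$ and $\lambda=\frac14$. Averaging gives, for all tuples,

$$
|\widehat\Psi-\Psi|\le\tfrac12\Psi+\xi_2,\qquad\mathbb E\xi_2\lesssim d/M. \tag{5}
$$

The choice $\gamma=\zeta/\bar B$ ensures that $2a\zeta\sqrt\Psi\le\frac12\gamma\Psi+2a^2\zeta\bar B$. Put $Y=2a^2\zeta\bar B+\xi_1+\gamma\xi_2$. By (3)–(5), every candidate satisfies

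$$
(1-\delta)K-Y\le\widehat F+\gamma\widehat\Psi-\widehat F^\star\le(1+\delta+2\gamma)K+Y .
$$

Comparing the selected tuple $\hat{\mathbf p}$ with the candidate $\mathbf p^\circ$ gives

$$
(1-\delta)\mathcal E(\hat{\mathbf p})\le(1+\delta)\mathcal E(\mathbf p^\circ)+2\delta K^\star+2\gamma K(\mathbf p^\circ)+2Y .
$$

Theorem 1 implies $\mathbb EK(\mathbf p^\circ)\lesssim\bar B^2$. Also $\gamma d/M\le\zeta\bar B$. Hence

$$
\mathbb E\,\mathcal E(\hat{\mathbf p})\lesssim\frac{B^2}{\sqrt k}+\frac{k^{3/2}d}m+\zeta\bar B+\bar B\sqrt{\frac dM}.
$$

If $B^2\le d/m$, then $k=1$ and the first two terms are $\lesssim d/m$. Otherwise $k\asymp B\sqrt{m/d}$, and both are $\lesssim B^{3/2}(d/m)^{1/4}$. The last two terms sum to at most $B\zeta+R_M$. ∎

### Proof of Lemma 4

Fix $i$, and write $K_p=\mathrm{KL}_\mu(q^\star\|p)$ for $p\in\mathcal P_i$. With $W$ as in the previous proof, Cauchy–Schwarz and (1) give

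$$
|\mathbb E_{\mathcal D_i}W-K_p|\le a\zeta_i\sqrt{K_p},\qquad\mathbb E_{\mathcal D_i}W^2\le a^2\big(K_p+\zeta_i\sqrt{2K_p}\big).
$$

Apply Lemma A1 on $S_i$ with $\lambda=\delta/a^2$, where $0<\delta\le\frac14$. Uniformly in $p$, the empirical mean of $W$ differs from $K_p$ by at most

$$
\delta K_p+2a\zeta_i\sqrt{K_p}+\xi\le2\delta K_p+\frac{a^2\zeta_i^2}\delta+\xi,\qquad\mathbb E\xi\lesssim\frac d{\delta n}.
$$

Compare the empirical minimizer with $\pi_i$ and average over $i$. This gives $\mathbb E\,\mathcal E\lesssim\delta B^2+v/\delta$. Take $\delta=\sqrt v/(4B+4\sqrt v)$. ∎

### Upper bound in Theorem 2

Suppose first that $\zeta\le B$ and $B\sqrt{d/n}<B^{3/2}(d/m)^{1/4}$. Since $m\ge n$, the second inequality forces $d/n<B^2$. Thus $v\le2B^2$, and Lemma 4 gives risk $\lesssim B\sqrt{d/n}+B\zeta\le R$.

In all other cases, use Algorithm 1. Either the first term attains the minimum in $R$, or $\zeta>B$ and

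$$
B^{3/2}(d/m)^{1/4}\le B^2+d/m\le B\zeta+d/m .
$$

In both cases, Lemma 3 gives risk $\lesssim R+R_M$.

If $M\ge m^2$, then $R_M\le3d/m$. If $\zeta=0$ and $M\ge m$, then $R_M\le B\sqrt{d/m}+d/m\le2R$. ∎

## B Lower Bound Proof

For $f:\mathcal X\to[-\frac12,\frac12]$, define

$$
p[f]=\tfrac1C(1+f,\ 1-f,\ 1,\dots,1).
$$

This predictor satisfies A1. Let $\mathcal D[f]$ have marginal $\mu$ and conditional distribution $p[f]$. Put $\Lambda(h)=\log\frac{1+h}{1-h}$, so that $2h^2\le h\Lambda(h)\le3h^2$ for $|h|\le\frac12$. Direct calculation gives

$$
\|p[f]-p[h]\|^2\le\tfrac12(f-h)^2,\qquad\chi^2(\mathcal D[h]\,\|\,\mathcal D[f])\le\tfrac43\mathbb E_\mu(h-f)^2. \tag{6}
$$

When $\mathcal D=\mathcal D[f]$,

$$
F(p[h])=\log C-\tfrac1C\,\mathbb E_\mu\big[\log(1-h^2)+f\Lambda(h)\big]. \tag{7}
$$

In each construction below, $\mu$ and the families do not depend on the hidden parameter $\sigma$. The reference set therefore carries no information about it.

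### B.1 The sampling terms

Fix an odd integer $L$ and an amplitude $A\in(0,\frac12]$. Let $x=(b,\chi)$ be uniform on $[d]\times\{\pm1\}^L$. Give each peer a type $l\in[L]$, with at most $\lceil N/L\rceil$ peers per type. A peer of type $l$ has the family

$$
\{p[A\theta_b\chi_l]:\theta\in\{\pm1\}^d\}.
$$

Draw $\sigma$ uniformly from $\{\pm1\}^{d\times L}$. Give every peer the distribution $\mathcal D[f_\sigma]$, where

$$
f_\sigma(b,\chi)=A\operatorname{sign}\Big(\sum_l\sigma_{b,l}\chi_l\Big).
$$

Then $\zeta_f=0$. By symmetry,

$$
\mathbb E[f_\sigma\mid b,\chi_l]=\epsilon\,\sigma_{b,l}\chi_l,\qquad\epsilon=\frac AL\,\mathbb E\Big|\sum_l\chi_l\Big| .
$$

The sum has second moment $L$ and fourth moment at most $3L^2$. Hölder's inequality therefore gives $A/\sqrt{3L}\le\epsilon\le A/\sqrt L$.

By (7), a type-$l$ peer that outputs $\theta$ has excess risk

$$
\frac{2\epsilon\Lambda(A)}{Cd}\,\#\{b:\theta_b\ne\sigma_{b,l}\}. \tag{8}
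$$

Its view of a private example is a function of $(b,\chi_l,y)$, whose law depends only on column $l$ of $\sigma$. Flipping $\sigma_{b,l}$ thus affects only type-$l$ examples that fall in block $b$. Each of these contributes divergence $\frac2C\epsilon\Lambda(\epsilon)\le3\epsilon^2$. The divergence between the two joint laws of all views is at most

$$
\frac{3\epsilon^2n\lceil N/L\rceil}d\le3A^2\Big(\frac m{L^2d}+\frac n{Ld}\Big). \tag{9}
$$

The Bretagnolle–Huber inequality says that any test between equiprobable laws $P,Q$ errs with probability at least $\frac14e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov 2009, Chapter 2). If (9) is at most $\frac32$, each output bit of each peer is therefore wrong with probability at least $\frac14e^{-3/2}$. By (8),

$$
\mathbb E\,\mathcal E\gtrsim A^2/\sqrt L .
$$

We use this bound twice.

First take $L=1$ and $A=\frac12\sqrt{d/m}$. Then $B_f=0$ and (9) is at most $\frac32$, so $\mathcal E^\star\gtrsim d/m$. When $B^2<d/m$, this also dominates the middle term of $R$.

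When $B^2\ge d/m$, take $A=B/2$. Let $L$ be the least odd integer that is at least

$$
L_0=\max\{B\sqrt{m/d},\ B^2n/d\}\ge1 .
$$

Then $L\le3L_0$, (9) is at most $\frac32$, and (6) gives $B_f^2\le2A^2\le B^2$. Hence

$$
\mathcal E^\star\gtrsim\frac{B^2}{\sqrt{L_0}}=\min\Big\{B^{3/2}\Big(\frac dm\Big)^{1/4},\ B\sqrt{\frac dn}\Big\}.
$$

### B.2 The product floor

Assume $B,\zeta>0$. Let $x$ be uniform on $[0,2\pi)$, and let $\sigma$ be a uniform sign. Choose $\beta\in(0,\pi/4]$ with $\sin^2\beta=\frac12\min\{1,B/\zeta\}$. Set

$$
w=\frac{2\lfloor N/2\rfloor}N\in[\tfrac23,1],\qquad A_0=\frac{w\zeta\sin\beta}2,\qquad A=\begin{cases}A_0,&B\le\zeta,\\ B/2,&B>\zeta.\end{cases}
$$

For each $s\in\{\pm1\}$, give $\lfloor N/2\rfloor$ peers the family and distribution

$$
\{p[\pm A\cos(x+s\beta)]\},\qquad\mathcal D\big[\tfrac12\sigma s\zeta\sin(x+s\beta)\big].
$$

Only the first parameter bit is used. If $N$ is odd, the remaining peer receives the family with $s=1$ and the distribution $\mathcal D[0]$. The pooled distribution is $\mathcal D[f]$ with $f=\sigma A_0\cos x$.

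*The assumptions hold.* By (6), $\zeta_f^2\le\zeta^2/6$. If $B\le\zeta$, then

$$
B_f^2\le\tfrac12A_0^2(1-\cos\beta)\le\zeta^2\sin^4\beta\le B^2 .
$$

If $B>\zeta$, then $B_f^2\le\frac12(A+A_0)^2\le B^2$.

*The views reveal nothing.* A peer sees an input only through $\cos(x+s\beta)$. Given this value, $\sin(x+s\beta)$ has mean zero, so the label is uniform for both values of $\sigma$. Every peer therefore chooses the sign $-\sigma$ with probability $\frac12$.

*The wrong sign is costly.* Let $h=\sigma A\cos(x+s\beta)$. Then $\mathbb E[f\mid h]=(A_0\cos\beta/A)\,h$, and (7) gives

$$
F(p[-h])-F(p[h])=\frac{2A_0\cos\beta}{CA}\,\mathbb E[h\Lambda(h)]\ge\frac2CA_0A\cos\beta .
$$

In both cases $A_0A\ge w^2B\zeta/8$. Thus $\mathcal E^\star\gtrsim B\zeta$.

Each of the three terms of $R$ is now a lower bound up to a constant, so their sum is as well. This completes the proof of Theorem 2. ∎

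### B.3 Proof of Proposition 1

Let $x=(\chi_\theta)_{\theta\in\{0,1\}^d}$ consist of independent uniform signs. Every peer has the models $p[\chi_\theta/2]$ and the distribution $\mathcal D[\chi_\sigma/2]$, with $\sigma$ uniform. By (1), any output other than $\sigma$ has excess risk at least $1/C^2$.

Fix $U$, the shared randomness and one peer. Append that peer's output to the transcript $\Pi$, which then has at most $b=2^{d/4}+d$ bits. Let $P_\sigma$ denote the data law, and let $P_0$ be the law when all examples come from $\mathcal D[0]$. The likelihood ratio $Z_{\sigma,j}$ of peer $j$'s sample lies in $[2^{-n},(3/2)^n]$.

Each transcript corresponds to a product set of private samples. Hence

$$
\frac{P_\sigma(\Pi)}{P_0(\Pi)}=\prod_jz_{\sigma,j},\qquad z_{\sigma,j}=\mathbb E_0[Z_{\sigma,j}\mid\Pi].
$$

Using $-\log z\le1-z+(z-1)^2/z$ and $\mathbb E_0z_{\sigma,j}=1$, we get

$$
\mathrm{KL}(P_0^\Pi\|P_\sigma^\Pi)\le2^n\sum_j\mathbb E_0(z_{\sigma,j}-1)^2 .
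$$

Let $Y$ collect all labels, and let $X_{\sigma,j}$ collect coordinate $\sigma$ of peer $j$'s inputs. Then $Z_{\sigma,j}$ is a function of $(X_{\sigma,j},Y)$, with $\mathbb E_0[Z_{\sigma,j}\mid Y]=1$. The inequalities of Jensen and Pinsker give

$$
\mathbb E_0(z_{\sigma,j}-1)^2\le(3/2)^{2n}\,I_0(X_{\sigma,j};\Pi\mid Y).
$$

Under $P_0$, the $X_{\sigma,j}$ are independent given $Y$. These mutual informations therefore sum to at most $H(\Pi)\le b$.

The divergence, averaged over $\sigma$, is thus at most $(9/2)^nb\,2^{-d}$, which tends to zero as $d\to\infty$. Under $P_0$, the output equals $\sigma$ with probability $2^{-d}$. By Pinsker's inequality, the peer succeeds under $P_\sigma$ with average probability $o(1)$. Average over peers. ∎

## C Gossip Convergence Proof

We prove Theorem 3. Each $w_i$ is a finite sum of functions $J_l(\cdot)\Delta_l$ with scalar coefficients. We regard it as a function on $\mathcal X$, of which the algorithm stores the restriction to $U$. This function depends only on data already used, so an unused reference point is an independent draw from $\mu$.

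Write $\langle\!\langle\cdot\rangle\!\rangle$ for the expected average over events and endpoints, evaluated at $\tilde\theta_l$. A uniformly chosen endpoint of a uniform edge equals any given peer with probability at most $\kappa/N$. Define

$$
b_l=\mathbb E_\mu J_l^\top(g_l-q^\star),\qquad h_l=\nabla_\theta F_l-\nabla_\theta F .
$$

Every sampled gradient has norm at most $\sqrt2G$. Hence $\|h_l\|\le\sqrt2G\zeta_l$, and $\|v_l(x)\|\le V:=2\sqrt2G^2$ for all $x$.

**Student descent.** A distillation gradient has conditional mean $\nabla_\theta F-b_l$. By smoothness, one step changes the peer's pooled risk, in expectation, by at most

$$
-\tfrac\eta2\|\nabla_\theta F\|^2+\tfrac\eta2\|b_l\|^2+L_FG^2\eta^2 .
$$

There are $2NT$ steps, and the total decrease is at most $N\Delta_F$. The step defining $\tilde\theta_l$ is uniform and independent of that event's trajectory. Therefore

$$
\langle\!\langle\|\nabla_\theta F\|^2\rangle\!\rangle\le\frac{\Delta_F}{\eta T}+2L_FG^2\eta+\langle\!\langle\|b_l\|^2\rangle\!\rangle. \tag{10}
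$$

**Table contraction.** Let $\bar w=\operatorname{avg}_iw_i$ and $\Xi_t=\mathbb E\operatorname{avg}_i\|w_i-\bar w\|_\mu^2$. Averaging over an edge lowers $\sum_i\|w_i-\bar w\|_\mu^2$ by $\frac12\|w_i-w_j\|_\mu^2$. In expectation, this is at least a fraction $\rho$ of the sum.

Both endpoints then receive the same increment, of norm at most $N\eta V$. Measuring deviations from the old mean gives an upper bound, so

$$
\begin{aligned}
\Xi_{t+1}&\le(1-\rho)\Xi_t+4\eta V\sqrt{\kappa\Xi_t}+2N\eta^2V^2\\
&\le(1-\tfrac\rho2)\Xi_t+(8\kappa/\rho+2N)\eta^2V^2 .
\end{aligned}
$$

The Laplacian has trace $2|E|\ge(N-1)\lambda_2$, which gives $N\le2/\rho$. Since the tables start equal and $\kappa\ge1$,

$$
\Xi_t\le\frac{24\kappa\eta^2V^2}{\rho^2}=\frac{192\kappa G^4\eta^2}{\rho^2}. \tag{11}
$$

**Teacher descent.** Let $\bar g=\operatorname{softmax}(\bar w)$ and $\Phi=\mathrm{KL}_\mu(q^\star\|\bar g)$. Initially $\Phi\le\log C$. Each event adds $\eta(v_i+v_j)$ to $\bar w$, so (2) gives

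$$
\Phi^+\le\Phi+\eta\sum_{l\in\{i,j\}}\langle b_l+c_l,\Delta_l\rangle+16G^4\eta^2,\qquad c_l=\mathbb E_\mu J_l^\top(\bar g-g_l).
$$

Given the history up to $\tilde\theta_l$, the vector $\Delta_l$ has mean $-(b_l+h_l)$. Young's inequality gives

$$
-\langle b_l+c_l,\ b_l+h_l\rangle\le-\tfrac12\|b_l\|^2+\tfrac32\big(\|c_l\|^2+\|h_l\|^2\big).
$$

Softmax is $\frac12$-Lipschitz, so $\|c_l\|\le\frac G2\|w_l-\bar w\|_\mu$. Summing over events and using $\Phi\ge0$ yields

$$
\langle\!\langle\|b_l\|^2\rangle\!\rangle\le\frac{\log C}{\eta T}+16G^4\eta+\tfrac34\kappa G^2\max_t\Xi_t+6\kappa G^2\zeta^2 .
$$

Substituting this bound and (11) into (10) proves the theorem. ∎
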